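\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dT}{\Delta T}

\title{A tensor train method of nearly optimal cost for high-dimensional\\
nonlinear filtering problems with smooth banded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

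\begin{document}
\maketitle

\begin{abstract}
We study the tensor train (TT) method of Li, Wang, Yau and Zhang for nonlinear filtering in dimension $d$. Its original error bound grows exponentially with the number of observation times, and its cost estimate assumes that the ranks stay small. We consider a fixed time interval, independent unit noises, smooth bounded banded coefficients, and a smooth rapidly decaying product initial density. We modify the method so that the TT cores are propagated and rounded block by block, keeping the offline and online stages. For the modified method we bound the expected relative $L^1$ error of the full density. The bound is at most linear in $d$ and polynomial in the number of observation times. It follows that, for every $\gamma>0$, accuracy $\varepsilon$ is reached with $O((d^{3/2}/\varepsilon)^{1+\gamma})$ operations in total. No rank bound, weak coupling or mixing is assumed. Finally, for one problem in this class and small $\varepsilon$, we show that every method based on point values of the observations must read at least $c\,d^{3/2}/\varepsilon$ of them. Both exponents are therefore optimal among such methods.
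\end{abstract}

\section{Introduction}

The task in a nonlinear filtering (NLF) problem is to follow a hidden diffusion from a noisy record of it. We work with the model
\begin{equation}\label{model}
\begin{cases}
dx_{i,t}=f_i(x_t)\,dt+dv_{i,t},\\
dy_{i,t}=\hh_i(x_t)\,dt+dw_{i,t},
\end{cases}
\qquad i=1,\dots,d,\quad 0\le t\le T.
\end{equation}
Here $x_t\in\R^d$ is the state, $y_{i,t}\in\R^m$ is the output of the $i$th sensor, $y_0=0$, and $v,w$ are standard Brownian motions. The initial state $x_0$, $v$ and $w$ are independent. We want to compute the conditional density of $x_T$ recursively when $d$ is large.

Particle filters are the usual tool \cite{BC}, but in their basic form they may need exponentially many particles in $d$. Spatial structure can help. Rebeschini and van Handel \cite{RvH} proved dimension-free bounds for local marginals under a weak interaction condition. Beskos et al.\ \cite{Beskos} proved stability properties at cost quadratic in $d$ for certain discrete-time models.

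A second approach solves the Duncan--Mortensen--Zakai (DMZ) equation for the unnormalized density. The Yau--Yau algorithm \cite{YY,SCY} alternates between a forward Kolmogorov equation (FKE), treated offline, and a multiplication that inserts the new observation. In fixed dimension, time discretizations of this type are known to have order one \cite{Picard,GK}. High-dimensional implementations have been based on neural networks \cite{CSTY}, quasi-Monte Carlo sampling \cite{YN} and mean-field approximation \cite{ZSCY}.

Li, Wang, Yau and Zhang \cite{LWYZ} discretized the FKE by finite differences (FD) and stored the solution in the quantized tensor train (QTT) format. Their main theorem concerns the pathwise robust DMZ equation on a bounded domain. With $N_t$ observation times, it gives an $L^1$ error of the form
\begin{equation}\label{old}
O(N_t^{-\alpha})+O\big(e^{c_2N_t}(\tau+h^2)\big)+O\big(c_7^{N_t}(\epsilon_1+\epsilon_2)\big).
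\end{equation}
Here $\tau$ and $h$ are the FD steps, and $\epsilon_1,\epsilon_2$ are the tolerances for the solution and the propagator. The exponent $\alpha$ is a H\"older exponent in time, which is less than $1/2$ for observation paths of \eqref{model}. The constants depend on $d$, and the cost estimate assumes a bound on the ranks.

Meng, Wang, Yau and Zhang \cite{MWYZ} supplied regularity estimates, related the ranks to Sobolev norms of the $d$-dimensional solution, and avoided the assembly of full arrays for polyadic coefficients. Meng, Yau and Zhang \cite{MYZ} treated correlated noise. Their error constants are at least exponential in $d$, and their cost estimate is again conditional on the ranks. To our knowledge, no TT filter has been proved to reach a given $L^1$ accuracy at polynomial cost for a coupled nonlinear system. One obstacle is that TT-rounding controls a Frobenius norm, and passing to $L^1$ loses a factor exponential in $d$; see \cite[Appendix C]{JCJ}.

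In this paper we remove that obstacle for smooth, bounded and banded coefficients, with a smooth rapidly decaying product initial density and fixed $T$ (Asm.1--Asm.3 below). We choose a TT representation in which each core solves its own low-dimensional equation, and we round the cores separately. We prove three results for the expected $L^1$ error, measured relative to the total mass.
\begin{enumerate}
\item For differences of order $q$ on $[-a,a]^d$, the error is at most
\[
C\Big(\frac{\sqrt d}{N_t}+d\,a^{\nu/2}\big(h^q+N_t\epsilon_1+N_t\epsilon_2\big)\Big),
\]
provided that $a$ is at least a fixed positive power of $1/h$ and the second summand is at most one. Both $C$ and $\nu$ are bounded independently of $d$ and $N_t$ (Theorem~\ref{main}).
\item For every $\gamma>0$, accuracy $\varepsilon$ is reached with $N_t=O(\sqrt d/\varepsilon)$ observation times, QTT-ranks $O(N_t^\gamma)$, and $O(dN_t^\gamma)$ operations per observation time (Theorem~\ref{cost}).
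\item For one problem in the class and small $\varepsilon$, any method that reads point values $y_{i,t}$ needs $c\,d^{3/2}/\varepsilon$ of them (Theorem~\ref{lower}).
\end{enumerate}
The upper bounds are averages over the observations, whereas \eqref{old} is pathwise. They concern the modified method, and we make no dimension-independent claim for the global rounding used in \cite{LWYZ}.

Some of the ideas come from work on quantum chains. Expanding a tensor network over sets of locally truncated factors is a form of cluster expansion, as in \cite{MSVC}. The factorization in Proposition~\ref{offline} is a stochastic version of a decomposition of Haah, Hastings, Kothari and Low \cite{HHKL}. Almost linear cost in the length of a chain was obtained for quantum Gibbs states in \cite{KAA}, and TT approximability for linear nearest neighbor systems is studied in \cite{GMSU}.

Section~2 recalls the DMZ equation and lists the assumptions. Section~3 constructs the TT representation, and Section~4 describes the algorithm. Section~5 contains the convergence analysis, Section~6 the upper and lower bounds on the cost, and Section~7 our conclusions.

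\section{The NLF problem and the DMZ equation}

We make the following assumptions throughout, with an integer $R\ge1$ and constants $A_0,A_1,\dots$.
\begin{description}
\item[Asm.1] The functions $f_i$ and $\hh_i$ depend only on the coordinates $x_k$ with $|k-i|\le R$.
\item[Asm.2] They are smooth, and $|\partial^\alpha f_i|+|\partial^\alpha\hh_i|\le A_{|\alpha|}$ for every multi-index $\alpha$, including $\alpha=0$.
\item[Asm.3] The density of $x_0$ is $\sigma_0(x)=\prod_i\psi_i(x_i)^2$, where $\psi_i\ge0$, $\int\psi_i^2=1$, and $(1+|s|)^k|\psi_i^{(k')}(s)|\le A_k$ for all $0\le k'\le k$.
\end{description}
We call $T,R,m$ and $(A_k)$ the \emph{data}. None of them has to be small. Constants $C$ depend only on the data and on three parameters $\ell,q,\vartheta$ of the method, introduced in Section~4. They never depend on $d$.

The unnormalized conditional density $\sigma$ solves the DMZ equation
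\[
d\sigma=\mathcal L\sigma\,dt+\sigma\sum_i\hh_i\cdot dy_{i,t},\qquad
\mathcal L=\tfrac12\Delta-\sum_i\partial_i(f_i\,\cdot\,),\qquad \sigma(\cdot,0)=\sigma_0 .
\]
The robust solution considered in \cite{LWYZ} corresponds to $e^{-\hh\cdot y_t}\sigma$, where $\hh=(\hh_i)_i$. Let $Q$ be Wiener measure on the observation paths. We write $\E_Q$ for its expectation and $\E$ for the expectation under \eqref{model}. By the Kallianpur--Striebel formula \cite{BC}, the law of $(x_T,y)$ is $\sigma(x,T)\,dx\,Q(dy)$. In particular, $y$ has density $\|\sigma(\cdot,T)\|_{L^1}>0$ with respect to $Q$. For an approximation $\widehat\sigma$ computed from $y$, we therefore have
\begin{equation}\label{err}
\mathrm{err}(\widehat\sigma):=\E\,\frac{\|\sigma(\cdot,T)-\widehat\sigma\|_{L^1}}{\|\sigma(\cdot,T)\|_{L^1}}
=\E_Q\|\sigma(\cdot,T)-\widehat\sigma\|_{L^1}.
\end{equation}
Let $\pi=\sigma(\cdot,T)/\int\sigma(\cdot,T)$ and $\widehat\pi=\widehat\sigma/\int\widehat\sigma$, with $\widehat\pi=0$ if the denominator vanishes. A relative error $e\le1/2$ gives $\|\pi-\widehat\pi\|_{L^1}\le 2e/(1-e)$. Hence
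\begin{equation}\label{normalized}
\E\min\{1,\|\pi-\widehat\pi\|_{L^1}\}\le4\,\mathrm{err}(\widehat\sigma).
\end{equation}

Observations are read at $t_j=j\dT$, where $\dT=T/N_t$. For $j\ge1$ put
\[
g_{i,j}(x)=\exp\Big(\hh_i(x)\cdot(y_{i,t_j}-y_{i,t_{j-1}})-\tfrac12|\hh_i(x)|^2\dT\Big),
\qquad g_{J,j}=\prod_{i\in J}g_{i,j}.
\]
Intervals of indices, such as $[1,d]$, are understood as sets of integers. Define $\sigma^\Delta$ by $\sigma^\Delta(\cdot,0)=\sigma_0$ and
\begin{equation}\label{split}
\partial_t\sigma^\Delta=\mathcal L\sigma^\Delta\ \text{ on }[t_{j-1},t_j),\qquad
\sigma^\Delta(\cdot,t_j)=g_{[1,d],j}\,\sigma^\Delta(\cdot,t_j-).
\end{equation}
Thus $\int\phi\,\sigma^\Delta(\cdot,t)$ is the average of $\phi(x_t)\prod_{t_j\le t}g_{[1,d],j}(x_{t_j})$ over the signal, with $y$ fixed. This is the splitting of \cite{YY,LWYZ}, except that the potential $-\frac12|\hh|^2$ is placed in the observation step, as in schemes of Picard's type \cite{Picard}.

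\section{A tensor train representation of the density}

A tensor is in the TT-format if its entries are products of matrices, each depending on one index \cite{Oseledets}. The factors are called cores, and the indices summed between them are called bonds. The QTT-format applies this to the binary digits of the indices \cite{Khoromskij}. In both formats the minimal ranks are the ranks of the unfolding matrices. We now write $\sigma^\Delta$ as such a product, with one core for each interval of coordinates. Adjacent cores will share $2R$ variables.

Call $J=[i_1,i_2]$ \emph{admissible} if $J=[1,d]$, or if $J$ belongs to a partition of $[1,d]$ into intervals with at least $2R$ elements. Put
\[
\bar J=[i_1-R,i_2+R]\cap[1,d],\qquad
\partial^-J=[i_1-R,i_1+R-1],\qquad \partial^+J=[i_2-R+1,i_2+R],
\]
except that $\partial^-J=\emptyset$ if $i_1=1$ and $\partial^+J=\emptyset$ if $i_2=d$. The sets $\partial^\pm J$ are disjoint. Let $\partial J$ be their union and $J^\circ=\bar J\setminus\partial J$. If an admissible $J'$ directly follows $J$, then $\bar J\cap\bar J'=\partial^+J=\partial^-J'$.

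Let $W$ be an auxiliary Brownian motion in $\R^d$, independent of $y$. For $O\subset[1,d]$, let $\cH(O)$ be the space of square integrable functions of the paths $W_i$, $i\in O$, with $\cH(\emptyset)=\R$. An element of $\cH(\partial^-J)\otimes\cH(\partial^+J)$ is the kernel of a Hilbert--Schmidt operator, and we denote its norm by $\|\cdot\|_F$. Composing two such operators means averaging the product of their kernels over the shared paths. Define
\begin{align*}
\Lambda_i(z,t)&=\exp\Big(\int_0^tf_i(z+W_s)\,dW_{i,s}-\frac12\int_0^tf_i(z+W_s)^2ds\Big)\prod_{t_j\le t}g_{i,j}(z+W_{t_j}),\\
\psi_J(z)&=\prod_{i\in J^\circ}\psi_i(z_i)^2\prod_{i\in\partial J}\psi_i(z_i),\qquad
\Gamma_J(z,t)=\psi_J(z)\prod_{i\in J}\Lambda_i(z,t).
\end{align*}
We use versions of the stochastic integrals that are smooth in $z$ \cite[Chapter 3]{Kunita}. By Asm.1, $\Gamma_J$ involves only the coordinates of $z$ and $W$ in $\bar J$, and only the observations $y_J=(y_i)_{i\in J}$. The \emph{exact core} of $J$ is
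\begin{equation}\label{core}
G_J(z,t)=\E_{J^\circ}\,\Gamma_J(z-W_t,t)\in\cH(\partial^-J)\otimes\cH(\partial^+J),\qquad z\in\R^{\bar J},
\end{equation}
where $\E_{J^\circ}$ averages over $W_i$, $i\in J^\circ$. This is a partially averaged form of the method of stochastic characteristics \cite{Kunita}.

\begin{proposition}\label{cores}
Let $J$ be admissible.
\begin{enumerate}
\item[(i)] If an admissible $J'$ directly follows $J$, then $G_{J\cup J'}=G_JG_{J'}$. Moreover $G_{[1,d]}=\sigma^\Delta$.
\item[(ii)] For all $k$ and $\alpha$, the quantity $(1+|z|)^{k}\,\E_Q\|\partial^\alpha G_J(z,t)\|_F^2$ is bounded, for $z\in\R^{\bar J}$ and $t\le T$, by a constant depending only on the data, $k$, $|\alpha|$ and $|J|$.
\item[(iii)] Put $f_i^J=f_i$ for $i\in J$ and $f_i^J=0$ otherwise. Then $G_J(\cdot,0)=\psi_J$, $G_J(\cdot,t_j)=g_{J,j}G_J(\cdot,t_j-)$, and between observation times
\begin{equation}\label{spde}
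dG_J=\sum_{i\in\bar J}\Big(\tfrac12\partial_i^2G_J-\partial_i(f_i^JG_J)\Big)dt+\sum_{i\in\partial J}(f_i^J-\partial_i)G_J\,dW_{i,t}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\Gamma_{J\cup J'}=\Gamma_J\Gamma_{J'}$, and $(J\cup J')^\circ$ is the disjoint union of $J^\circ$, $\partial^+J$ and $J'^\circ$. The paths indexed by $J^\circ$ enter only the first factor, and those indexed by $J'^\circ$ only the second. This proves the product rule. For a test function $\phi$, translation gives
\begin{equation}\label{weak}
\int\phi(z)G_J(z,t)\,dz=\E_{J^\circ}\int\phi(z+W_t)\Gamma_J(z,t)\,dz.
\end{equation}
For $J=[1,d]$, the right side equals $\int\phi\,\sigma^\Delta$ by Girsanov's theorem.

(ii) A derivative of $\Lambda_i$ in $z$ is $\Lambda_i$ times a polynomial in derivatives of $\log\Lambda_i$. Each of the latter is the sum of an It\^o integral with bounded integrand, a bounded term, and a term that given $W$ is centered Gaussian with bounded variance. Their moments, and those of $\Lambda_i$, are thus bounded uniformly in $z$, $t$ and $N_t$. By Asm.3 and H\"older's inequality,
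\[
\int\E_Q\E_W\big[(1+|z+W_t|)^{k}|\partial^\alpha\Gamma_J(z,t)|^2\big]dz
\]
is bounded for all $k$ and $\alpha$. After translation and Jensen's inequality, this bounds all weighted Sobolev norms of $G_J(\cdot,t)$ as a function with values in the Hilbert space $L^2(W,y)$. The Sobolev embedding gives (ii).

(iii) The initial value and the jumps are read from \eqref{core}. Between observation times, It\^o's formula gives
\[
d\big(\phi(z+W_t)\Gamma_J\big)=\Gamma_J\sum_{i\in\bar J}\Big[\big(\tfrac12\partial_i^2\phi+f_i^J\partial_i\phi\big)dt+\big(\partial_i\phi+f_i^J\phi\big)dW_{i,t}\Big],
\]
with the bracket evaluated at $z+W_t$. Insert this in \eqref{weak}. The average $\E_{J^\circ}$ removes the stochastic integrals with $i\in J^\circ$ and commutes with the other integrals. This is the weak form of \eqref{spde}. By (ii), the equation also holds at each $z$.
\end{proof}

\section{The algorithm and its implementation}

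Fix an integer $\ell\ge2$, an even integer $q\ge2$ and a number $\vartheta>0$. If $d<4R\ell$, we use the single block $J_1=[1,d]$. Otherwise we divide $[1,d]$ into consecutive blocks $J_1,\dots,J_M$ with $2R\ell\le|J_b|<4R\ell$. Write
\[
G_b=G_{J_b},\qquad \cH_b=\cH(\partial^+J_b),\qquad \cH_0=\R,\qquad \nu=\max_b|\bar J_b|\le(4\ell+2)R .
\]
Then $\sigma^\Delta=G_1\cdots G_M$, and each factor has at most $\nu$ spatial variables.

\subsection{Spatial discretization}

Let $0<h\le1$ and $a\ge h^{-\vartheta}$. In each direction we use the grid $h\mathbb Z\cap[-a,a]$. If it has $N$ points, the grid of a block has at most $n=N^\nu$ points. Fix a block $J=J_b$. For a grid function with values in $\cH_{b-1}\otimes\cH_b$, set
\[
\|U\|_h^2=h^{|\bar J|}\sum_z\|U(z)\|_F^2,\qquad \|U\|_Q^2=\E_Q\|U\|_h^2 .
\]
Let $\cR$ be restriction to the grid. Let $\cI$ be extension by zero to the infinite lattice, followed by piecewise Lagrange interpolation at the $q$ nearest nodes in each direction.

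On the infinite lattice, let $D_i$ be the central difference of order $q$ for $\partial_i$, and let $D_i^{(2)}=D_i^2$. For $q=2$ one may take the three-point second difference instead. In both cases $\langle U,D_i^{(2)}U\rangle\le-\|D_iU\|_h^2$. Let $\D_i$ and $\D_i^{(2)}$ be the matrices obtained by imposing zero values outside the box. They satisfy the same inequality, and $\D_i^T=-\D_i$. With $\F_i$ the diagonal matrix of $f_i^J$, define
\[
\A=\sum_{i\in\bar J}\big(\tfrac12\D_i^{(2)}-\D_i\F_i\big),\qquad \B_i=\F_i-\D_i .
\]
The FD version of \eqref{spde} is
\begin{equation}\label{sde}
dU=\A U\,dt+\sum_{i\in\partial J}\B_iU\,dW_{i,t}.
\end{equation}
We have $2\langle U,\A U\rangle\le\sum_{i\in\bar J}\big(2\langle\D_iU,\F_iU\rangle-\|\D_iU\|_h^2\big)=\sum_{i\in\bar J}\big(\|\F_iU\|_h^2-\|\B_iU\|_h^2\big)$. Therefore
\begin{equation}\label{energy}
2\langle U,\A U\rangle+\sum_{i\in\partial J}\|\B_iU\|_h^2\le C\|U\|_h^2 .
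\end{equation}

\subsection{The offline stage}

Let $\Phi_b(t)$ be the solution matrix of \eqref{sde}, and $\Phi_b=\Phi_b(\dT)$. For a matrix with entries in $\cH_{b-1}\otimes\cH_b$, let $\|\Phi\|$ be the supremum of $\|\Phi U\|_h$ over real grid vectors with $\|U\|_h=1$. It\^o's formula and \eqref{energy} give $\|\Phi_b(t)\|\le e^{Ct}$.

The offline stage chooses finite-dimensional spaces $\cW_b\subset\cH_b$ of functionals of $W$ on $[0,\dT]$, and matrices $\widehat\Phi_b$ with entries in $\cW_{b-1}\otimes\cW_b$, such that
\begin{equation}\label{eps2}
\|\widehat\Phi_b-\Phi_b\|\le\epsilon_2,\qquad b=1,\dots,M.
\end{equation}
The convergence analysis allows any such choice. We give one for which $\dim\cW_b$ is bounded.

Set $\B_0=\A$ and $dW_{0,t}=dt$. For a word $u=(u_1,\dots,u_k)$ of length $|u|=k$, put
\[
\B_u=\B_{u_k}\cdots\B_{u_1},\qquad
I_u=\int_{0<s_1<\dots<s_k<\dT}dW_{u_1,s_1}\cdots dW_{u_k,s_k}.
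\]
The empty word gives the identity matrix and the number $1$. Let $\cW_b$ be spanned by the $I_u$ with $|u|\le\ell$ and letters in $\{0\}\cup\partial^+J_b$, and let $\cW_0=\R$. Define
\begin{equation}\label{Phihat}
\widehat\Phi_b=\sum_{|u|+k+|u'|\le\ell}\B_u\frac{(-\dT\A)^k}{k!}\B_{u'}\;I_u\otimes I_{u'},
\end{equation}
where $u$ has letters in $\{0\}\cup\partial^-J_b$ and $u'$ has letters in $\{0\}\cup\partial^+J_b$. Up to powers of $\dT$, the Gram matrix of the $I_u$ depends only on $R$ and $\ell$. So \eqref{Phihat} can be expressed in orthonormal bases of $\cW_{b-1}$ and $\cW_b$ with $O(n^3)$ operations.

\begin{proposition}\label{offline}
If $\dT\le h^2$, then \eqref{Phihat} satisfies \eqref{eps2} with $\epsilon_2=C(\dT/h^2)^{(\ell+1)/2}$.
\end{proposition}

\begin{proof}
Let $J=J_b=[i_1,i_2]$. Iterating the integral form of \eqref{sde} gives the It\^o--Taylor sum $\sum_{|u|\le\ell}\B_uI_u$, with letters in $\{0\}\cup\partial J$. The remainder is a sum of at most $C$ iterated integrals of length $\ell+1$, with innermost integrand $\Phi_b(s)$. Each time integral contributes a factor at most $\dT\|\A\|\le C\dT/h^2$. Each It\^o integral contributes at most $\sqrt{\dT}\|\B_i\|\le C(\dT/h^2)^{1/2}$. The remainder thus has the stated size, and it remains to show that the It\^o--Taylor sum equals \eqref{Phihat}.

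Multiply $\A$ and all $\B_i$ by a formal parameter $\lambda$. Let $\Phi^\pm(t)$ be the solution series when only the noises in $\partial^\pm J$ are kept. Put $\Theta=\Phi^-e^{-\lambda t\A}=\sum_k\lambda^k\Theta_k$ and $\Xi=\Theta\Phi^+$. Then \eqref{Phihat} is the sum of the coefficients of $\Xi(\dT)$ of degree at most $\ell$. The two groups of noises are independent, so
\begin{align*}
d\Theta&=\lambda(\A\Theta-\Theta\A)\,dt+\lambda\sum_{i\in\partial^-J}\B_i\Theta\,dW_i,\\
d\Xi&=\lambda\A\Xi\,dt+\lambda\sum_{i\in\partial^-J}\B_i\Xi\,dW_i+\lambda\sum_{i\in\partial^+J}\Theta\B_i\Phi^+dW_i .
\end{align*}
For $i\in\partial^-J$, the matrix $\B_i$ acts only on coordinates less than $i_1+2R$. Each summand of $\A$ acts on at most $2R+1$ consecutive coordinates. Since $\Theta_0$ is the identity, the first equation shows by induction that $\Theta_k$ acts only on coordinates less than $i_1+2Rk$.

For $i\in\partial^+J$, the matrix $\B_i$ acts only on coordinates at least $i_2-2R+1\ge i_1+2R(\ell-1)$. It therefore commutes with $\Theta_0,\dots,\Theta_{\ell-1}$. Hence $\Xi$ solves the equation with all the noises modulo $\lambda^{\ell+1}$. That equation determines the coefficients up to degree $\ell$ recursively, which proves the identity.
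\end{proof}

\subsection{The online stage}

Let $\cW_b^j$ and $\widehat\Phi_b^j$ be the copies of $\cW_b$ and $\widehat\Phi_b$ built from the increments of $W$ on $[t_{j-1},t_j]$. At time $t_j$ we store grid functions $\widehat U_b^j$ with values in $\cV_{b-1}^j\otimes\cV_b^j$. Here $\cV_b^j\subset\cH_b$ is a finite-dimensional space of functionals of $W$ on $[0,t_j]$. Initially $\widehat U_b^0=\cR\psi_{J_b}$, and $\cV_b^0$ consists of the constants. A step first forms
\begin{equation}\label{step}
\widetilde U_b^j=P_b^j\widehat U_b^{j-1},\qquad P_b^j=g_{J_b,j}\,\widehat\Phi_b^j .
\end{equation}
The bond spaces become $\widetilde\cV_b^j=\cV_b^{j-1}\otimes\cW_b^j$. In orthonormal bases, \eqref{step} is a matrix product in the grid index and a Kronecker product in the bond indices. Only coefficient arrays are stored, and $W$ is never sampled.

The left and right unfoldings of a core are the matrices that separate $\cH_{b-1}$ and $\cH_b$, respectively, from its other two indices. We round by one of two rules, used at all steps.
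\begin{description}
\item[(R1) Given tolerance.] Choose subspaces $\cV_b^j\subset\widetilde\cV_b^j$ and cores with $\|\widehat U_b^j-\widetilde U_b^j\|_h\le\epsilon_1\|\widetilde U_b^j\|_h$. Any measurable procedure that uses only the observations read so far is allowed. QTT-rounding of each array is an example.
\item[(R2) Given rank.] Let $r=n\varrho$ with an integer $\varrho\ge1$. For $1\le b<M$, take the $r$ leading singular vectors in $\widetilde\cV_b^j$ of the right unfolding of $\widetilde U_b^j$, and those of the left unfolding of $\widetilde U_{b+1}^j$ (all of them, if there are fewer). Let $\cV_b^j$ be their joint span, so that $\dim\cV_b^j\le2r$. Let $\cV_0^j=\cV_M^j=\R$, and let $\widehat U_b^j$ be the orthogonal projection of $\widetilde U_b^j$ onto $\cV_{b-1}^j\otimes\cV_b^j$.
\end{description}
Unlike the usual TT-rounding, neither rule requires an orthogonalization sweep through the train.

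\subsection{The complete algorithm}

\noindent\textbf{Offline.} For each block, assemble $\A$ and $\B_i$, and compute $\widehat\Phi_b$ and $\widehat U_b^0$.

\smallskip\noindent\textbf{Online.} For $j=1,\dots,N_t$:
\begin{enumerate}
\item Read $y_{t_j}$ and evaluate $g_{J_b,j}$ on the grid of each block.
\item Compute \eqref{step} for each block.
\item Round by (R1) or (R2).
\end{enumerate}
The output, kept in factored form, is
\begin{equation}\label{output}
\widehat\sigma(x)=(\cI\widehat U_1^{N_t})(x_{\bar J_1})\cdots(\cI\widehat U_M^{N_t})(x_{\bar J_M}).
\end{equation}

\section{Convergence analysis}

We first prove the two estimates in which the dimension matters. We then estimate the FD and rounding errors of the cores and combine the results.

\subsection{Two estimates with explicit dependence on the dimension}

The first estimate gives the first-order rate of \cite{Picard,GK} in $L^1$, with its dependence on $d$. We use Bismut-type integration by parts and the following facts from \cite[Sections 1.3 and 2.2]{Nualart}. For the Malliavin derivative $\mathsf D$ and divergence $\delta$ of a Brownian motion, and for a variable $F$ and a process $u$ of class $\mathbb D^{1,2}$,
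\begin{equation}\label{malliavin}
\E[F\delta(u)]=\E\langle\mathsf DF,u\rangle,\qquad
\E\,\delta(u)^2\le\E\|u\|_{L^2}^2+\E\|\mathsf Du\|_{L^2}^2 .
\end{equation}
For adapted $u$, $\delta(u)$ is the It\^o integral. Superscripts $v$ and $w$ will indicate the Brownian motion used. Under Asm.2, $x_t$ is smooth in the Malliavin sense and $\mathsf D^v_sx_t=Y_{t,s}1_{s\le t}$, where $\partial_tY_{t,s}=\nabla f(x_t)Y_{t,s}$ and $Y_{s,s}=I$.

\begin{proposition}\label{time}
We have $\E_Q\|\sigma(\cdot,T)-\sigma^\Delta(\cdot,T)\|_{L^1}\le C\sqrt d\,\dT$.
\end{proposition}

\begin{proof}
For $s\in(t_{j-1},t_j]$ put $\bar s=t_j$ and $\beta_s=w_s-w_{t_{j-1}}$. For $0\le\theta\le1$ let
\[
y^\theta_t=\int_0^t\big((1-\theta)\hh(x_s)+\theta\hh(x_{\bar s})\big)ds+w_t .
\]
The laws of $(x_T,y^0)$ and $(x_T,y^1)$ have densities $\sigma(\cdot,T)$ and $\sigma^\Delta(\cdot,T)$ with respect to $dx\,Q(dy)$. Let $F^\theta=F(x_T,y^\theta_{s_1},\dots,y^\theta_{s_k})$, where $F$ is smooth with compact support and $|F|\le1$. Such functions determine the total variation norm. It therefore suffices to prove $|\frac d{d\theta}\E F^\theta|\le C\sqrt d\,\dT$.

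By \eqref{malliavin} for $w$, we have $\frac d{d\theta}\E F^\theta=\E[F^\theta S]$ with $S=\int_0^T(\hh(x_{\bar s})-\hh(x_s))\cdot dw_s$. Integration by parts on each $[t_{j-1},t_j]$ gives
\[
S=\int_0^T\beta_s\cdot d\hh(x_s)=\int_0^T\beta_s\cdot(\mathcal L^*\hh)(x_s)\,ds+\delta^v(u),\qquad u_s=\nabla\hh(x_s)^T\beta_s,
\]
where $\mathcal L^*=\frac12\Delta+f\cdot\nabla$. If the matrices $K_s$ depend only on the signal, then
\begin{equation}\label{beta}
\E\Big|\int_0^TK_s\beta_s\,ds\Big|^2\le\dT^2\int_0^T\E\|K_s\|_F^2\,ds .
\end{equation}
Indeed, given the signal, the integral on the left is the Wiener integral $\int_0^T(\int_s^{\bar s}K_t\,dt)\,dw_s$. Since $|\mathcal L^*\hh|^2\le Cd$, the first part of $S$ has $L^2$ norm at most $C\sqrt d\,\dT$.

For the second part, define
\begin{gather*}
\zeta_t=\int_0^tY_{t,s}u_s\,ds,\qquad u'_t=\frac1T\big(I-t\nabla f(x_t)\big)\zeta_T,\qquad Z_t=\zeta_t-\frac tT\zeta_T,\\
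\kappa_s=(1-\theta)\nabla\hh(x_s)Z_s+\theta\nabla\hh(x_{\bar s})Z_{\bar s}.
\end{gather*}
Then $\dot Z=\nabla f(x_t)Z+u-u'$ and $Z_0=0$. So $Z_t$ is the derivative of $x_t$ with respect to $v$ in the direction $u-u'$. In this direction $x_T$ has derivative $Z_T=0$, and $y_t^\theta$ has derivative $\int_0^t\kappa_s\,ds$. Hence $\langle\mathsf D^vF^\theta,u-u'\rangle=\langle\mathsf D^wF^\theta,\kappa\rangle$, and
\begin{equation}\label{ibp}
\E[F^\theta\delta^v(u)]=\E\big[F^\theta\big(\delta^v(u')+\delta^w(\kappa)\big)\big].
\end{equation}

By Asm.1 and Asm.2, the operator norms of $\nabla f$, $\nabla\hh$ and $Y_{t,s}$ are at most $C$. Products of these matrices have rank at most $d$, so their squared Frobenius norms are at most $Cd$. Thus \eqref{beta} gives
\[
\E\|u'\|_{L^2}^2+\E\|\kappa\|_{L^2}^2\le Cd\,\dT^2 .
\]
Given the signal, $\kappa_s$ is a Wiener integral in $w$, so $\E\|\mathsf D^w\kappa\|_{L^2}^2=\E\|\kappa\|_{L^2}^2$.

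It remains to bound $\mathsf D^vu'$. We have $u'_t=\int_0^TK_{t,s}\beta_s\,ds$ with $K_{t,s}=T^{-1}(I-t\nabla f(x_t))Y_{T,s}\nabla\hh(x_s)^T$. At most $Cd$ second derivatives of the components of $f$ are nonzero. Hence, for $\tau\le t$,
\[
\sum_{i=1}^d\|\mathsf D^v_{\tau,i}\nabla f(x_t)\|_F^2=\sum_{k,l}\big|Y_{t,\tau}^T\nabla\partial_lf_k(x_t)\big|^2\le Cd .
\]
The same bound holds for $\nabla\hh(x_s)$. It also holds for $Y_{T,s}$, because
\[
\mathsf D^v_{\tau,i}Y_{T,s}=\int_s^TY_{T,t}\big(\mathsf D^v_{\tau,i}\nabla f(x_t)\big)Y_{t,s}\,dt .
\]
The product rule, with operator norms on the undifferentiated factors, gives $\sum_i\|\mathsf D^v_{\tau,i}K_{t,s}\|_F^2\le Cd$. By \eqref{beta}, $\E\|\mathsf D^vu'\|_{L^2}^2\le Cd\,\dT^2$. Now \eqref{malliavin} bounds \eqref{ibp} in absolute value by $C\sqrt d\,\dT$.
\end{proof}

The second estimate replaces the passage from $L^2$ to $L^1$ in $d$ variables. For $G:\R^{\bar J}\to\cH(\partial^-J)\otimes\cH(\partial^+J)$, define the mixed norm
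\[
\|G\|_J=\int\Big(\int\|G(z)\|_F^2\,dz_{\partial J}\Big)^{1/2}dz_{J^\circ}.
\]
For $J=[1,d]$ this is the $L^1$ norm.

\begin{proposition}\label{long}
Let $J$ be admissible.
\begin{enumerate}
\item[(i)] If an admissible $J'$ directly follows $J$, then $\|GG'\|_{J\cup J'}\le\|G\|_J\|G'\|_{J'}$ for all $G,G'$.
\item[(ii)] Whatever the length of $J$, we have $\E_Q\|G_J(\cdot,T)\|_J\le C_0:=e^{4RA_0^2T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use $\|GG'\|_F\le\|G\|_F\|G'\|_F$ and take the $L^2$ norm in $z_{\partial^-J}$ and $z_{\partial^+J'}$. Each of these groups of variables occurs in only one factor. Then integrate over $z_{\partial^+J}$ by the Cauchy--Schwarz inequality. The remaining integral over $z_{J^\circ}$ and $z_{J'^\circ}$ factorizes.

(ii) Let $\widetilde\E$ be the expectation under which $z$ has density $\sigma_0$, $y$ has law $Q$, and $z,W,y$ are independent. Let $\mathcal G$ be generated by $z_{J^\circ}$, $W_{J^\circ}$ and $y$, and write $\Lambda=\prod_{i\in J}\Lambda_i(z,T)$. Move $\E_{J^\circ}$ outside the norm by Minkowski's inequality, and translate $z$ by $W_T$. The factor $\psi_J$ then supplies the density $\psi_i^2$ in every variable, and we obtain
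\[
\E_Q\|G_J(\cdot,T)\|_J\le\widetilde\E\Big[\big(\widetilde\E[\Lambda^2\mid\mathcal G]\big)^{1/2}\Big].
\]
Write $\Lambda=\Lambda_{\rm in}\Lambda_{\rm out}$, where $\Lambda_{\rm out}$ collects the indices $i\in J$ within distance $R$ of $\partial J$. There are at most $4R$ of these, and $\Lambda_{\rm in}$ is $\mathcal G$-measurable. By the Cauchy--Schwarz inequality, the right side equals
\[
\widetilde\E\Big[\Lambda_{\rm in}\big(\widetilde\E[\Lambda_{\rm out}^2\mid\mathcal G]\big)^{1/2}\Big]
\le\big(\widetilde\E\Lambda_{\rm in}\big)^{1/2}\big(\widetilde\E[\Lambda_{\rm in}\Lambda_{\rm out}^2]\big)^{1/2}.
\]
Average first over $y$. Given $z$ and $W$, the $g_{i,j}$ are independent, with mean one and second moment at most $e^{A_0^2\dT}$. Next, the square of the stochastic exponential of $\int f_i\,dW_i$ is at most $e^{A_0^2T}$ times that of $2\int f_i\,dW_i$. A product of these exponentials over distinct $i$ is a stochastic exponential with bounded integrand, so it has mean one. Hence $\widetilde\E\Lambda_{\rm in}=1$ and $\widetilde\E[\Lambda_{\rm in}\Lambda_{\rm out}^2]\le e^{8RA_0^2T}$.
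\end{proof}

\subsection{Convergence of the FD scheme for one core}

Let $U_b^0=\cR\psi_{J_b}$ and $U_b^j=P_b^jU_b^{j-1}$ be the iterates without rounding. They depend on the observations only through $y_{J_b}$. Let $\E_{b,j}$ denote the $Q$-average over the increment $y_{J_b,t_j}-y_{J_b,t_{j-1}}$.

\begin{lemma}\label{fd}
Suppose that \eqref{eps2} holds and $N_t\epsilon_2\le1$. If $U$ does not depend on this increment, and depends on $W$ only up to time $t_{j-1}$, then
\begin{equation}\label{stab}
\E_{b,j}\|P_b^jU\|_h^2\le e^{C/N_t}\|U\|_h^2 .
\end{equation}
Moreover, for all $j\le N_t$,
\begin{gather}
\|U_b^j\|_Q\le C,\qquad\|U_b^j-\cR G_b(\cdot,t_j)\|_Q\le C(h^q+N_t\epsilon_2),\label{fd1}\\
\E_Q\|\cI U_b^{N_t}-G_b(\cdot,T)\|_{J_b}\le Ca^{\nu/2}(h^q+N_t\epsilon_2).\label{fd2}
\end{gather}
\end{lemma}

\begin{proof}
We omit the index $b$ from $J$, $G$, $\Phi$ and $U$. We have $\E_{b,j}\,g_{J,j}(z)^2\le e^{C\dT}$ and $\|\widehat\Phi\|\le e^{C\dT}+\epsilon_2$. Since $W$ has independent increments, this proves \eqref{stab}, and with it the first bound in \eqref{fd1}.

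Let $U(t)$ start from $\cR\psi_J$, solve \eqref{sde} between observation times, and be multiplied by $g_{J,j}$ at $t_j$. By \eqref{spde}, the difference $e=\cR G-U$ satisfies
\[
de=(\A e+\rho_0)\,dt+\sum_{i\in\partial J}(\B_ie+\rho_i)\,dW_i
\]
between observation times. Apart from boundary terms, the residuals are
\[
\rho_0=\cR\sum_{i\in\bar J}\Big(\tfrac12(\partial_i^2-D_i^{(2)})G-(\partial_i-D_i)(f_i^JG)\Big),\qquad \rho_i=\cR(D_i-\partial_i)G,
\]
and $\B_i^T\rho_i=\cR(f_i^J+D_i)(D_i-\partial_i)G$. The boundary terms involve only values of $G$ and $\partial_iG$ at lattice points with $|z|_\infty\ge a-qh$, with coefficients $O(h^{-2})$. By Proposition~\ref{cores}(ii), their $\|\cdot\|_Q$ norms are $O(h^{-2}a^{-k})$ for every $k$. As $a\ge h^{-\vartheta}$, they are $O(h^q)$. For the other terms we use Taylor's formula and Proposition~\ref{cores}(ii), whose bounds also hold for $D_iG$ uniformly in $h$. This gives
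\[
\|\rho_0\|_Q+\|\rho_i\|_Q+\|\B_i^T\rho_i\|_Q\le Ch^q .
\]
Apply It\^o's formula to $\|e\|_h^2$, write $\langle\B_ie,\rho_i\rangle=\langle e,\B_i^T\rho_i\rangle$, and use \eqref{energy}. We get $\frac d{dt}\|e\|_Q^2\le C\|e\|_Q^2+Ch^{2q}$. At $t_j$, $\|e\|_Q^2$ grows by a factor at most $e^{C\dT}$. Since $e(0)=0$, we conclude that $\|e(t)\|_Q\le Ch^q$, and also $\|U(t)\|_Q\le C$. Next,
\[
U^j-U(t_j)=P^j\big(U^{j-1}-U(t_{j-1})\big)+g_{J,j}(\widehat\Phi^j-\Phi^j)U(t_{j-1}),
\]
where $\Phi^j$ is the solution matrix on $[t_{j-1},t_j]$. By \eqref{stab} and \eqref{eps2}, $\|U^j-U(t_j)\|_Q\le CN_t\epsilon_2$. This proves \eqref{fd1}.

For any grid function $U$, the interpolant $\cI U$ is supported in a cube of side $Ca$ and has $L^2$ norm at most $C\|U\|_h$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{interp}
\|\cI U\|_J\le Ca^{\nu/2}\|U\|_h .
\end{equation}
It also gives $\|H\|_J\le C\|(1+|z|)^\nu H\|_{L^2}$ for any function $H$. The Lagrange error formula, Proposition~\ref{cores}(ii) and $a\ge h^{-\vartheta}$ imply
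\[
\E_Q\|(\cI\cR G-G)(z,T)\|_F^2\le Ch^{2q}(1+|z|)^{-4\nu}.
\]
Thus $\E_Q\|(\cI\cR G-G)(\cdot,T)\|_J\le Ch^q$. Together with \eqref{fd1} and \eqref{interp}, this proves \eqref{fd2}.
\end{proof}

\subsection{Convergence of the TT method}

For a grid core $U$, let $\tau_r(U)$ be the sum of the distances, in $\|\cdot\|_h$, from its two unfoldings to the operators of rank at most $r$. Then $|\tau_r(U)-\tau_r(U')|\le2\|U-U'\|_h$. Orthogonal projections in the two bond spaces do not increase $\tau_r$. When (R2) is used, we \emph{define}
\begin{equation}\label{eps1}
\epsilon_1=h^q+N_t\epsilon_2+\varrho^{-(\ell-1)/2}.
\end{equation}

\begin{lemma}\label{rank}
Suppose that \eqref{eps2} holds and $N_t\epsilon_2\le1$. With $r=n\varrho$ and $\epsilon_1$ given by \eqref{eps1}, we have $\E_Q\,\tau_r(U_b^j)^2\le C\epsilon_1^2$ for all $b$ and $j$.
\end{lemma}

\begin{proof}
If $M=1$, then $\tau_r=0$. Otherwise split $J_b$ into $\ell$ consecutive intervals $K_1,\dots,K_\ell$, each with at least $2R$ elements. At time $t_j$, Proposition~\ref{cores}(i) gives $G_b(z)=G_{K_1}(z)\cdots G_{K_\ell}(z)$. We use the classical consequence of Horn's inequality \cite[Chapter 1]{Simon} that the singular values $s_1\ge s_2\ge\cdots$ of a product of $\ell$ Hilbert--Schmidt operators satisfy
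\[
\sum_ks_k^{2/\ell}\le H^{2/\ell},
\]
where $H$ is the product of their Hilbert--Schmidt norms. Here $H=H(z)=\prod_p\|G_{K_p}(z)\|_F$. It follows that $s_\varrho\le\varrho^{-\ell/2}H$ and
\[
\sum_{k>\varrho}s_k^2\le s_\varrho^{2-2/\ell}H^{2/\ell}\le\varrho^{-(\ell-1)}H^2 .
\]
Replace $G_b(z)$ by its best approximation of rank $\varrho$ at each grid point. Both unfoldings of the resulting core have rank at most $n\varrho$. Under $Q$ the factors of $H(z)$ are independent, since they involve disjoint sets of sensors. Therefore
\[
\E_Q\,\tau_r(\cR G_b)^2\le4\varrho^{-(\ell-1)}h^{|\bar J_b|}\sum_z\prod_{p=1}^\ell\E_Q\|G_{K_p}(z)\|_F^2\le C\varrho^{-(\ell-1)}.
\]
The last step uses Proposition~\ref{cores}(ii) and the fact that the sets $\bar K_p$ cover $\bar J_b$. The lemma now follows from \eqref{fd1}.
\end{proof}

Adjacent cores share a bond space, so the rounding error $e_b^j=\widehat U_b^j-U_b^j$ may depend on distant sensors. The next lemma shows that products of these errors can still be estimated factor by factor.

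\begin{lemma}\label{round}
Suppose that \eqref{eps2} holds and $N_t\epsilon_1,N_t\epsilon_2\le1$. Under either rule, for every $S\subset\{1,\dots,M\}$,
\[
\E_Q\Big[\prod_{b\in S}\|e_b^{N_t}\|_h\ \Big|\ y_{J_b},\,b\notin S\Big]\le(CN_t\epsilon_1)^{|S|}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{rec}
\|e_b^j\|_h\le(1+\epsilon_1)\|P_b^je_b^{j-1}\|_h+\chi_b^j,\qquad\E_Q(\chi_b^j)^2\le C\epsilon_1^2,
\end{equation}
where $\chi_b^j$ depends only on the values of $y_{J_b}$ at $t_1,\dots,t_j$. We have $e_b^j=P_b^je_b^{j-1}+(\widehat U_b^j-\widetilde U_b^j)$ and $\widetilde U_b^j=P_b^je_b^{j-1}+U_b^j$. Under (R1), we can take $\chi_b^j=\epsilon_1\|U_b^j\|_h$ and use \eqref{fd1}.

Under (R2), $\widehat U_b^j$ is the orthogonal projection of $U_b^j$ onto $\cV_{b-1}^j\otimes\cV_b^j$. This is clear for $j=0$; suppose it holds for $j-1$. The map $P_b^j$ acts on the grid index and appends new bond factors, so it commutes with projections in the old factors. Thus $\widetilde U_b^j$ is the projection of $U_b^j$ onto $\widetilde\cV_{b-1}^j\otimes\widetilde\cV_b^j$. The claim for $j$ follows because $\cV_b^j\subset\widetilde\cV_b^j$. By the choice of the $\cV_b^j$,
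\[
\|\widehat U_b^j-\widetilde U_b^j\|_h\le\tau_r(\widetilde U_b^j)\le\tau_r(U_b^j).
\]
So \eqref{rec} holds with $\chi_b^j=\tau_r(U_b^j)$, by Lemma~\ref{rank}.

Let $\cF_j$ be generated by $y_{t_1},\dots,y_{t_j}$ and by the whole paths $y_{J_b}$, $b\notin S$. For $b\in S$ put
\begin{align*}
V_b^j&=\|e_b^j\|_h^2+(1+N_t)\sum_{k>j}\E_Q[(\chi_b^k)^2\mid\cF_j],\\
\widetilde V_b^j&=(1+1/N_t)^3\|P_b^je_b^{j-1}\|_h^2+(1+N_t)\sum_{k\ge j}\E_Q[(\chi_b^k)^2\mid\cF_j].
\end{align*}
By \eqref{rec} and Young's inequality, $V_b^j\le\widetilde V_b^j$. Given $\cF_{j-1}$, the variable $\widetilde V_b^j$ is a function of the $j$th increment of $y_{J_b}$ alone. Hence the $\widetilde V_b^j$, $b\in S$, are conditionally independent. By \eqref{stab}, $\E_Q[\widetilde V_b^j\mid\cF_{j-1}]\le e^{C/N_t}V_b^{j-1}$. Consequently
\[
\E_Q\Big[\prod_{b\in S}V_b^j\ \Big|\ \cF_{j-1}\Big]\le e^{C|S|/N_t}\prod_{b\in S}V_b^{j-1}.
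\]
Finally, $V_b^{N_t}=\|e_b^{N_t}\|_h^2$, and $V_b^0$ is deterministic and at most $CN_t^2\epsilon_1^2$. Iteration over $j$ and Jensen's inequality complete the proof.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{main}
Assume Asm.1--Asm.3. Let $0<h\le1$ and $a\ge h^{-\vartheta}$, and let the propagators satisfy \eqref{eps2}. Compute $\widehat\sigma$ by (R1) with tolerance $\epsilon_1$, or by (R2) with $\epsilon_1$ defined by \eqref{eps1}. Put
\[
\eta=a^{\nu/2}\big(h^q+N_t\epsilon_1+N_t\epsilon_2\big),\qquad\text{where }\nu\le(4\ell+2)R .
\]
If $d\eta\le1$, then
\[
\E\,\frac{\|\sigma(\cdot,T)-\widehat\sigma\|_{L^1(\R^d)}}{\|\sigma(\cdot,T)\|_{L^1(\R^d)}}\le C\Big(\frac{\sqrt d}{N_t}+d\eta\Big).
\]
The constant $C$ depends only on the data and on $\ell,q,\vartheta$.
\end{theorem}

\begin{proof}
By \eqref{err} and Proposition~\ref{time}, it suffices to show $\E_Q\|\widehat\sigma-\sigma^\Delta(\cdot,T)\|_{L^1}\le Cd\eta$. Since $a\ge1$ and $\eta\le1$, the preceding lemmas apply. At time $T$ write
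\[
\cI\widehat U_b^{N_t}=G_b+E_b'+E_b'',\qquad E_b'=\cI U_b^{N_t}-G_b,\qquad E_b''=\cI e_b^{N_t},
\]
and expand the product \eqref{output}. The term without errors is $\sigma^\Delta(\cdot,T)$.

Consider a term with factors $E_b'$ for $b\in S'$ and $E_b''$ for $b\in S''$, where $S'$ and $S''$ are disjoint and $s=|S'|+|S''|\ge1$. The other blocks form at most $s+1$ maximal runs. By Proposition~\ref{cores}(i), the product over a run is the exact core $G_J$ of the union $J$ of its blocks. By Proposition~\ref{long}(i), the $L^1$ norm of the term is at most
\[
\prod_{\text{runs }J}\|G_J\|_J\ \prod_{b\in S'}\|E_b'\|_{J_b}\ \prod_{b\in S''}\|E_b''\|_{J_b}.
\]
Condition on $y_{J_b}$, $b\notin S''$. This fixes the first two products. By \eqref{interp} and Lemma~\ref{round}, the third has conditional mean at most $(C\eta)^{|S''|}$. The factors in the first two products involve disjoint sets of sensors, so they are independent under $Q$. Proposition~\ref{long}(ii) and \eqref{fd2} now bound the mean of the whole expression by $C_0^{s+1}(C\eta)^s$. Summing over $S'$ and $S''$ gives
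\[
\E_Q\|\widehat\sigma-\sigma^\Delta(\cdot,T)\|_{L^1}\le C_0\big((1+2C_0C\eta)^M-1\big).
\]
Since $M\eta\le d\eta\le1$, the right side is at most a constant times $d\eta$.
\end{proof}

\begin{remark}
In fixed dimension Asm.1 is no restriction, since one can take $R=d$. There is then one block, and $\Phi_1=e^{\dT\A}$. With $q=2$ and (R1), the algorithm is the QTT scheme of \cite{LWYZ} for the splitting \eqref{split}, with the initial value and the observation factors left unrounded. For $d\eta\le1$ the bound becomes $C_d\big(N_t^{-1}+a^{d/2}(h^2+N_t\epsilon_1+N_t\epsilon_2)\big)$, where $\epsilon_2$ includes the time-stepping error of the propagator. The exponential factors of \eqref{old} are absent in this case too.
\end{remark}

\section{Computational complexity}

\subsection{The cost of the TT method}

We count operations in exact arithmetic. An evaluation of $f_i$, $\hh_i$, $\psi_i$ or an elementary function has unit cost. As usual, the singular value decomposition of a $k\times k'$ matrix with $k\le k'$ is counted as $O(k^2k')$ operations.

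\begin{theorem}\label{cost}
Assume Asm.1--Asm.3 and let $0<\gamma<1$. There is a constant $C_\gamma$, depending only on $\gamma$ and the data, with the following property. For every $d\ge1$ and $0<\varepsilon<1$, the parameters of the algorithm with \eqref{Phihat} and (R2) can be chosen so that:
\begin{enumerate}
\item[(i)] $\mathrm{err}(\widehat\sigma)\le\varepsilon$ and $N_t\le C_\gamma\sqrt d/\varepsilon$;
\item[(ii)] the grid values of $\widehat\sigma$ have TT-ranks and QTT-ranks at most $C_\gamma N_t^\gamma$;
\item[(iii)] the offline stage, each online step, and the evaluation of $\int\widehat\sigma$ and of all $\int x_i\widehat\sigma$ each cost at most $C_\gamma dN_t^\gamma$ operations.
\end{enumerate}
The total cost is at most $C_\gamma(d^{3/2}/\varepsilon)^{1+\gamma}$. The bounds on ranks and cost hold for every observation path.
\end{theorem}

\begin{proof}
Put $\gamma'=\gamma/7$. Choose $\ell\ge19$ with $\gamma'(\ell-1)\ge8$. Put $\omega=\gamma'/((8\ell+4)R)\le1/4$, and choose an even $q\ge4/\omega$. Take $\vartheta=1$ and
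\[
N_t=\lceil C_1\sqrt d/\varepsilon\rceil,\qquad h=N_t^{-\omega},\qquad a=1/h,\qquad\varrho=\lceil N_t^{\gamma'}\rceil,
\]
with $C_1\ge\max\{1,T^2\}$ to be fixed. Then $N\le3h^{-2}$, so $n\le CN_t^{\gamma'}$ and $r\le CN_t^{2\gamma'}$.

Since $\dT/h^2\le TN_t^{-1/2}\le1$, Proposition~\ref{offline} gives $\epsilon_2\le CN_t^{-5}$. By \eqref{eps1}, $\epsilon_1\le CN_t^{-4}$. Also $a^{\nu/2}\le N_t$, so
\[
d\eta\le CdN_t^{-2}\le C\varepsilon^2/C_1^2 .
\]
These constants do not depend on $C_1$. For $C_1$ large enough, Theorem~\ref{main} applies and gives (i).

For (ii), pad the grid with zeros to a power of two. Consider a cut at a coordinate $i\in J_b$, possibly between two of its digits. Fix $x_{\bar J_b}$, which can be done in at most $n$ ways on the original grid. Then \eqref{output} is a row vector depending on the coordinates to the left of $\bar J_b$, times a column vector depending on those to the right. These vectors have length at most $2r$. The indicator of the fixed value has rank one across every cut. So the unfolding has rank at most $2rn\le CN_t^{3\gamma'}$.

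For (iii), the offline cost is $O(n^3)$ per block. Since $\dim\cW_b\le C$, the update \eqref{step} costs $O(n^2r^2)$ per block. The unfoldings have size $O(r)\times O(nr)$, so (R2) costs $O(nr^3)$ per block. The integrals are obtained by one forward and one backward contraction of \eqref{output}, using the mass matrices of the interpolation basis in the shared variables. This costs $O(n^2r^2)$ per block. All these counts are $O(N_t^{7\gamma'})$, and there are at most $d$ blocks. The total is $O(dN_t^{1+\gamma})$, which implies the last claim.
\end{proof}

\subsection{A lower bound for all sampling methods}

A \emph{sampling method with $\mathsf N$ queries} reads at most $\mathsf N$ values $y_{i,t}$ and returns a function $\widehat\pi\in L^1(\R^d)$. It may choose each pair $(i,t)$ as a measurable function of the earlier answers and of independent random numbers. Its other computations are free. Our algorithm is such a method with $\mathsf N=dN_t$.

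Consider the following problem, which satisfies Asm.1--Asm.3 with $R=1$ and $m=2$:
\begin{equation}\label{example}
f_i=0,\qquad\hh_i(x)=(\cos x_i,\sin x_i),\qquad x_0\sim N(0,I_d).
\end{equation}
We condition on the sampled values and use the remaining Brownian bridges, an idea due to Clark and Cameron \cite{CC}. We start with one coordinate.

Let $\xi$ be a real Brownian motion with $\xi_0\sim N(0,1)$, and write $\hh(\xi)=(\cos\xi,\sin\xi)$. Regard a planar path $p$ as the element $(p_T,p)$ of $\R^2\times L^2([0,T];\R^2)$, with norm $|p|_*$. On this Hilbert space define
\[
L(p)=\hh(\xi_T)\cdot p_T-\int_0^Tp_s\cdot d\hh(\xi_s),\qquad
Z(p)=\E\,e^{L(p)},\qquad\Psi(p)=\frac{\E[\sin(\xi_T)e^{L(p)}]}{Z(p)}.
\]
For \eqref{example}, the pairs $(x_i,y_i)$ are independent, so $\pi=\bigotimes_i\pi_i$. Since $|\hh|=1$, the robust form of the Kallianpur--Striebel formula \cite{ClarkCrisan} shows that $y_i$ has density $e^{-T/2}Z$ with respect to Wiener measure, and that $\int\sin(x)\pi_i(x)\,dx=\Psi(y_i)$ almost surely.

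\begin{lemma}\label{bridge}
There are $\rho,c,k_0>0$, depending only on $T$, with the following property. Let $k\ge k_0$, and partition $[0,T]$ into at most $2k$ cells of length at most $T/k$. Let $B$ consist of independent planar Brownian bridges on the cells. For $|p|_*\le\rho$, let $\mu$ be the law of $B$ reweighted proportionally to $Z(p+B)$. Then
\[
\mu\big(|\Psi(p+B)-\zeta|\ge c/k\big)\ge c\qquad\text{for every }\zeta\in\R .
\]
\end{lemma}

\begin{proof}
The map $L$ is linear, and the exponential martingale bound gives $Z(p)\le e^{C(|p|_*+|p|_*^2)}$. Differentiating under the expectation shows that $Z$ and the numerator of $\Psi$ are smooth, with derivatives bounded on bounded sets. Choose $\rho$ so that $Z\ge1/2$ on the ball $|p|_*\le2\rho$. The first three derivatives of $\Psi$ are bounded there.

A Gaussian computation gives $\Psi(0)=0$ and $\E[\sin(\xi_T)\hh(\xi_s)]=(0,\varphi(s))$, where
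\[
\varphi(s)=\tfrac12e^{-(T-s)/2}\big(1-e^{-2(1+s)}\big),\qquad c_0:=\min_{[0,T]}\varphi'>0 .
\]
Hence $\Psi'(0)B=-\int_0^T\varphi'(s)B_s^{(2)}ds$, with $B^{(2)}$ the second component of $B$. A bridge has nonnegative covariance, and its integral over a cell of length $l$ has variance $l^3/12$. By convexity,
\[
\operatorname{Var}\big(\Psi'(0)B\big)\ge\frac{c_0^2T^3}{48k^2}=:\Big(\frac{2c_1}k\Big)^2 .
\]
The covariance operator of $B$ has norm at most $(T/k)^2$. So $(\Psi'(p)-\Psi'(0))B$ has standard deviation at most $C\rho/k$. After decreasing $\rho$, the centered Gaussian variable $\Psi'(p)B$ has standard deviation at least $c_1/k$. Also $\E|B|_*^2\le T^2/(3k)$. The event
\[
\mathcal A=\big\{|\Psi'(p)B|\ge c_1/(2k),\ |B|_*^2\le4T^2/k\big\}
\]
therefore has probability at least $0.61-1/12>1/2$. It is invariant under $B\mapsto-B$.

For $k_0$ large, on $\mathcal A$ we have $|p\pm B|_*\le2\rho$. The quadratic terms in Taylor's formula cancel, and so
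\[
|\Psi(p+B)-\Psi(p-B)|\ge c_1/k-Ck^{-3/2}\ge c_1/(2k).
\]
At least one of these two values is at distance at least $c_1/(4k)$ from $\zeta$. By symmetry, with probability at least $1/4$ under the bridge law, both $|\Psi(p+B)-\zeta|\ge c_1/(4k)$ and $Z(p+B)\ge1/2$. Finally, $\E Z(p+B)\le C\,\E e^{C|B|_*^2}$. This is bounded for $k_0$ large, because $B$ is Gaussian with $\E|B|_*^2\le T^2/(3k)$. Dividing by this normalizing constant proves the lemma.
\end{proof}

To combine the coordinates we use Kontorovich's inequality \cite[Theorem 1]{Kontorovich}. For probability densities $\pi_i,\pi_i'$ and a universal $c>0$, it states that
\begin{equation}\label{tensor}
\Big\|\bigotimes_i\pi_i-\bigotimes_i\pi_i'\Big\|_{L^1}\ge c\min\Big\{1,\Big(\sum_i\|\pi_i-\pi_i'\|_{L^1}^2\Big)^{1/2}\Big\}.
\end{equation}
It is stated there for finite sets. The form above follows by mapping the $i$th coordinate to the indicator of $\{\pi_i>\pi_i'\}$.

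\begin{theorem}\label{lower}
There is $c>0$, depending only on $T$, such that for the problem \eqref{example} in any dimension $d$, every sampling method with $\mathsf N\ge1$ queries satisfies
\[
\E\min\{1,\|\pi-\widehat\pi\|_{L^1}\}\ge c\min\{1,d^{3/2}/\mathsf N\}.
\]
In particular, an error $\varepsilon<c$ requires $\mathsf N\ge c\,d^{3/2}/\varepsilon$.
\end{theorem}

\begin{proof}
By conditioning on its random numbers, we may assume that the method is deterministic. Let $p_0$ be the probability that $\sup_t|y_{i,t}|\le\rho/\sqrt{1+T}$. It is positive, because the law of $y_i$ is equivalent to Wiener measure. Put $k=\lceil k_0+2\mathsf N/(p_0d)\rceil$.

Let $\mathcal G$ be generated by the queries, their answers, and the additional values $y_{i,jT/k}$ for all $i$ and $1\le j\le k$. Let $\bar y_i$ be the piecewise linear interpolant of the known values of $y_i$. Under $Q$ and given $\mathcal G$, the paths $y_i-\bar y_i$ consist of independent Brownian bridges. This follows by induction on the queries, since each new query is determined by the known values and splits at most one bridge into two. By Bayes' formula, under the true law and given $\mathcal G$, the paths $y_i-\bar y_i$ are independent, with the bridge laws reweighted by $Z(\bar y_i+\cdot)$.

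Call $i$ good if the method queried $y_i$ at most $k$ times and $|\bar y_i|_*\le\rho$. This event belongs to $\mathcal G$. Since $\sup|\bar y_i|\le\sup|y_i|$, the expected number of good indices is at least $p_0d-\mathsf N/k\ge p_0d/2$.

Let $y'$ be a conditionally independent copy of $y$ given $\mathcal G$, and let $\pi'=\bigotimes_i\pi_i'$ be its filter. We have $\|\pi_i-\pi_i'\|_{L^1}\ge|\Psi(y_i)-\Psi(y_i')|$. Apply Lemma~\ref{bridge} to each good $i$, with $p=\bar y_i$ and $\zeta=\Psi(y_i')$. The number $K$ of indices with $\|\pi_i-\pi_i'\|_{L^1}\ge c/k$ then satisfies $\E K\ge cp_0d/2$.

The output $\widehat\pi$ is $\mathcal G$-measurable, so $(\pi,\widehat\pi)$ and $(\pi',\widehat\pi)$ have the same law. The triangle inequality and \eqref{tensor} give
\[
2\,\E\min\{1,\|\pi-\widehat\pi\|_{L^1}\}\ge\E\min\{1,\|\pi-\pi'\|_{L^1}\}
\ge c'\,\E\min\Big\{1,\frac{\sqrt K}k\Big\}\ge c'\,\frac{\E K}d\min\Big\{1,\frac{\sqrt d}k\Big\},
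\]
where the last step uses $K\le d$. Since $k\le C\max\{1,\mathsf N/d\}$, the theorem follows.
\end{proof}

By \eqref{normalized}, Theorem~\ref{cost} also bounds the error measured in Theorem~\ref{lower}. Over the class given by Asm.1--Asm.3, no sampling method can therefore improve the exponent $3/2$ of $d$ or the exponent $1$ of $1/\varepsilon$. Taking $\mathsf N=dN_t$ shows also that the term $\sqrt d/N_t$ in Theorem~\ref{main} is sharp for $N_t\ge\sqrt d$. The lower bound does not cover methods that are given other functionals of the observations, such as time integrals.

\section{Conclusions}

For smooth bounded banded coefficients, a smooth rapidly decaying product initial density and a fixed time interval, we have proved that a TT filter with blockwise rounding approximates the full conditional density in expected $L^1$ norm at cost $O((d^{3/2}/\varepsilon)^{1+\gamma})$ for every $\gamma>0$. Up to $\gamma$, this is optimal among methods that sample the observations. The key estimate is that the mean mixed norm of a product of consecutive exact cores is bounded independently of their number. Local errors therefore accumulate only linearly along the train.

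The result is asymptotic. Our constants grow at least exponentially with $T$, the blocks used in Theorem~\ref{cost} are large, and we have not tested the method numerically. We leave open estimates that are uniform in time, as well as unbounded coefficients such as the cubic sensor on the whole space.

\end{document}
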